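\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\up}{\nearrow}
\newcommand{\dn}{\searrow}

\title{Fast Rank Tests by Counting Zigzags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bergsma--Dassios--Yanagimoto statistic $\tau^\star$ tests two continuous
variables for independence by counting concordant quadruples among $n$ paired
samples. In 2020 Even-Zohar gave an algorithm that computes it in
$O(n\log n)$ time. His proof expands the algorithm's variables into counts of
individual permutation patterns and checks that the coefficients add up
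correctly. We give a short proof of the same theorem in which no patterns are
enumerated. The four sweeps of the algorithm add up to a single product for
each pair of points, and one double-counting argument evaluates the sum of
these products. The resulting formula shows that one sweep is enough. We also
give a separate, two-paragraph proof of the $O(n\log n)$ bound alone.
\end{abstract}

\section{OVERVIEW}

Part~\ref{setting} defines the statistic $\tau^\star$ and fixes the notation.

Part~\ref{zigzags} states the identity behind our proof. It relates concordant
quadruples to configurations that we call zigzags, which are much easier to
count.

Part~\ref{algo} recalls the algorithm of \citet{ez} and his main theorem, that
it returns $\tau^\star$. We derive this theorem from the identity, and obtain a
one-sweep version of the algorithm along the way. For readers who need only the
time bound, we also prove it directly.

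Part~\ref{related} compares these arguments with the earlier ones and credits
the ideas that we borrow. The proofs appear in \S\ref{zigproof}--\S\ref{wordproof},
and rely on no outside results.

\section{SETTING}\label{setting}

We are given $n\ge4$ samples $(X_i,Y_i)$ with no ties in either coordinate.
Sorting them takes $O(n\log n)$ time and yields the permutation $\pi\in S_n$
that sends the rank of $X_i$ to the rank of $Y_i$. From now on a \emph{point}
is one of the $n$ pairs $p=(x_p,y_p)=(x,\pi(x))$. As in \citet{ez}, an
arithmetic operation on $O(\log n)$-bit numbers has unit cost.

A set of four points splits into a left pair and a right pair. It also splits
into a lower pair and an upper pair. The set is \emph{concordant} if these two
partitions are the same, and \emph{discordant} otherwise. Let $C$ be the number
of concordant sets. The statistic of \citet{bd}, whose population version goes
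back to \citet{yan}, is the average over all four-point sets of the score
$\frac23$ if concordant and $-\frac13$ if discordant. That is,
\[
\tau^\star \;=\; C\Big/\binom n4 \;-\; \frac13 .
\]

We write $q\up r$ if $r$ is to the right of $q$ and above it, and $q\dn r$ if
$r$ is to the right of $q$ and below it. The numbers of points strictly to the
northwest, northeast, southwest and southeast of $p$ are denoted by
$a_p,b_p,c_p,d_p$, in this order.

\section{ZIGZAGS}\label{zigzags}

A \emph{zigzag} is a sequence of points $(i,q,r,j)$ such that
\[
x_q \text{ is strictly between } x_i \text{ and } x_r,
\qquad
y_r \text{ is strictly between } y_q \text{ and } y_j .
\]
We allow $i=j$, and no other two entries can be equal. Once $q$ and $r$ are
fixed, the two ends are chosen independently. Let $h_{qr}$ be the number of
points that lie horizontally beyond $q$ as seen from $r$. This is $x_q-1$ if
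$x_q<x_r$, and $n-x_q$ otherwise. Define $v_{qr}$ in the same way vertically.
The number of zigzags is then a sum over ordered pairs,
\[
Z \;=\; \sum_{q\ne r} h_{qr}\,v_{rq}.
\]
We compare it with a sum over single points. With $g(s,t)=st(s+t-1)$, let
\[
U \;=\; \sum_p \bigl[\,g(a_p,c_p)+g(b_p,d_p)+g(c_p,d_p)+g(a_p,b_p)\,\bigr].
\]

\begin{proposition}\label{identity}
For every permutation, $4C=2Z-U$.
\end{proposition}

See \S\ref{zigproof} for the proof. For example, $\pi=2143$ has $Z=10$, $U=16$
and $C=1$.

\section{ALGORITHMS}\label{algo}

\subsection{Even-Zohar's Algorithm}

A \emph{sum-array} is an array of $n$ numbers kept at the leaves of a balanced
binary tree, in which each node stores the sum of the leaves below it. One can
change an entry, or evaluate a prefix sum $A[{\le}y]$ or a suffix sum
$A[{\ge}y]$, in $O(\log n)$ time. Algorithm~\ref{alg} is Algorithm~1 of
\citet{ez}, in condensed notation.

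\begin{algorithm}[ht]
\caption{Even-Zohar's computation of $\tau^\star$}\label{alg}
\begin{algorithmic}[1]
\Function{quad}{$\pi$}
\State $N\gets0$; let $A,A_u,A_d,A_{ud}$ be sum-arrays of zeros
\For{$x=1,\dots,n$, with $y=\pi(x)$}
\State $N_u\gets A[{\le}y]$;\quad $N_d\gets A[{\ge}y]$
\State $N_{du}\gets A_d[{\le}y]$;\quad $N_{ud}\gets A_u[{\ge}y]$;\quad
       $N_{udu}\gets A_{ud}[{\le}y]$
\State $A[y]\gets1$;\quad $A_u[y]\gets N_u$;\quad $A_d[y]\gets N_d$;\quad
       $A_{ud}[y]\gets N_{ud}$
\State $N\gets N+2N_{udu}-N_{du}N_d-N_{ud}N_u+(x-2)N_uN_d$
\EndFor
\State \Return $N$
\EndFunction
\Function{tau-star}{$\pi$}
\Comment{rev reverses a sequence}
\State $S\gets\textsc{quad}(\pi)+\textsc{quad}(\mathrm{rev}\,\pi)
       +\textsc{quad}(\pi^{-1})+\textsc{quad}(\mathrm{rev}(\pi^{-1}))$
\State \Return $\frac23-\frac14 S/\binom n4$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\citealp[Theorem~6.1]{ez}}]\label{main}
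For every $\pi\in S_n$ with $n\ge4$, Algorithm~\ref{alg} returns $\tau^\star$.
It runs in $O(n\log n)$ time.
\end{theorem}

Our proof is in \S\ref{algproof}. Its main step is the factorization
\begin{equation}\label{factor}\tag{$\star$}
S \;=\; U \;-\; 2\sum_{q\up r}(a_q-d_q)(a_r-d_r)
        \;-\; 2\sum_{q\dn r}(b_q-c_q)(b_r-c_r),
\end{equation}
which has two further consequences.

\begin{enumerate}
\item
One sweep can replace the four. Indeed, $a_p-d_p=x_p-y_p$ and
$b_p-c_p=n+1-x_p-y_p$ are known in advance. Scan the points from left to right,
and store the values $1$, $x-y$ and $n+1-x-y$ at position $y$ of three
sum-arrays. On reaching $r$, a prefix sum of the first array gives $c_r$, and
hence $a_r=x_r-1-c_r$, $d_r=y_r-1-c_r$ and $b_r=n-x_r-d_r$. A prefix sum of the
second array and a suffix sum of the third give the terms of~\eqref{factor}
that end at $r$. This takes 6 array operations per point, against 36 in
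Algorithm~\ref{alg}.
\item
The same sweep gives the statistics $D_n$ of \citet{hoef} and $R_n$ of
\citet{bkr}, in their unbiased forms. Hoeffding's formula for $D_n$ is a
normalized sum of a fixed polynomial in $a_p,b_p,c_p,d_p$. For $n\ge6$ samples
without ties, $\tau^\star=12D_n+24R_n$ \citep[Equation~(6.1)]{dhs}, which
determines $R_n$.
\end{enumerate}

\subsection{The Time Bound Alone}

If any $O(n\log n)$ algorithm will do, then no identity is needed. One can
count the concordant sets directly, as subsequences of a word that changes by
two letters at each step of a sweep.

\begin{theorem}\label{word}
The number $C$, and hence $\tau^\star$, can be computed in $O(n\log n)$ time
and $O(n)$ memory.
\end{theorem}

The argument in \S\ref{wordproof} is independent of the rest of the paper.

\section{RELATED WORK}\label{related}

We list the closest earlier arguments and what we take from them.

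\begin{itemize}
\item
Algorithm~\ref{alg} and Theorem~\ref{main} are due to \citet{ez}. His proof
expands each product in the loop into pattern counts, collects them into an
eleven-term combination, and adds four symmetric copies of it. We also begin by
reading off the loop variables, but we add the four copies before expanding
anything. To our knowledge, the factorization~\eqref{factor} and
Proposition~\ref{identity} are new.
\item
\citet{ezl} first showed that $\tau^\star$ is computable in near linear time.
Their Proposition~10 expands four \emph{corner trees} into patterns and
averages over the symmetries of the square. Counting tree-shaped configurations
whose vertices may coincide is their idea, and a zigzag is a configuration of
this kind.
\item
\citet[Corollary~3.4]{dg} count each concordant pattern separately, by a
two-dimensional divide and conquer with a case analysis of shapes. This costs
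additional logarithmic factors.
\item
The earlier algorithms of \citet{wdl} and \citet{hh} take $O(n^2\log n)$ and
$O(n^2)$ time. They fix one horizontal half of a quadruple and count its
completions. In \S\ref{wordproof} we fix only one point.
\item
Concordance is the agreement of two caterpillar trees on a quartet of leaves;
see \citet{pachter}. \citet{bfp} count the quartets shared by two binary trees
in $O(n\log n)$ time. They color the leaves with three colors according to a
node of one tree, and maintain counts in a balanced decomposition of the other.
The proof in \S\ref{wordproof} is in essence the caterpillar case of their
method, where most of their machinery is unnecessary. The product rule for
subsequences that it uses is classical, and underlies the Parikh matrices of
\citet{mssy}.
\end{itemize}

\appendix

\section{PROOF OF PROPOSITION \ref{identity}}\label{zigproof}

Let $Q$ be a set of three or four points. Call a point of $Q$
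\emph{$x$-inner} if it is neither leftmost nor rightmost in $Q$, and define
\emph{$y$-inner} likewise. Let $m(Q)$ be the number of points that are inner in
exactly one coordinate, and let $z(Q)$ be the number of zigzags whose set of
entries is $Q$.

A point $p$ is rightmost and $y$-inner in $Q$ exactly when the rest of $Q$ lies
in its two western quadrants and meets both. This happens for $a_pc_p$ sets of
size three, and for $\frac12a_pc_p(a_p+c_p-2)$ sets of size four. The first
number plus twice the second is $g(a_p,c_p)$. The other three sides give the
other three terms of $U$, so
\[
U=\sum_{|Q|=3}m(Q)+2\sum_{|Q|=4}m(Q),
\qquad\text{while}\qquad
Z=\sum_{|Q|=3}z(Q)+\sum_{|Q|=4}z(Q).
\]

Suppose $|Q|=3$. A zigzag on $Q$ has $i=j$, so $q$ is the $x$-inner point and
$r$ is the $y$-inner point. If these points differ then $z(Q)=1$ and $m(Q)=2$.
Otherwise both numbers are zero. Hence triples contribute nothing to $2Z-U$.

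Suppose $|Q|=4$, and that $k$ points are inner in both coordinates, so
$m(Q)=4-2k$. Call an ordering $(i,q,r,j)$ of $Q$ a \emph{candidate} if $q$ is
$x$-inner and $r$ is $y$-inner. Every zigzag on $Q$ is a candidate, and the
number of candidates is $2(4-k)=m(Q)+4$.

A candidate violates the horizontal condition when $i$ and $r$ lie on the same
side of $q$. Since $q$ is $x$-inner, $j$ then lies on the other side. So the
violation occurs exactly when $\{q,j\},\{i,r\}$ is the left--right partition
of $Q$. There are two such candidates: either $y$-inner point may serve as $r$,
its partner is $i$, and $q$ must be the unique $x$-inner point of the other
pair. By symmetry, exactly two candidates violate the vertical condition,
namely those for which $\{q,j\},\{i,r\}$ is the lower--upper partition.

Thus two candidates fail if the two partitions are the same, and four fail if
they differ. In other words, $z(Q)-m(Q)$ is $2$ for concordant $Q$ and $0$ for
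discordant $Q$. Summing over $Q$ gives $2Z-U=4C$. \qed

\section{PROOF OF THEOREM \ref{main}}\label{algproof}

The algorithm performs $O(n)$ sum-array and arithmetic operations on numbers of
size $O(n^4)$, which gives the time bound. It remains to show that
$S=4\binom n4-4C$.

\begin{lemma}\label{quad}
$\displaystyle
\textsc{quad}(\pi)=\sum_p g(a_p,c_p)-\sum_{q\up r}a_qa_r
+\sum_{q\dn r}(2b_r-c_r)\,c_q$.
\end{lemma}

\begin{proof}
When the loop reaches the point $r$, only points to its left have been
recorded. So a prefix sum ranges over $q\up r$, and a suffix sum over $q\dn r$.
At this step, therefore,
\[
N_u=c_r,\quad N_d=a_r,\quad
N_{du}=\sum_{q\up r}a_q,\quad N_{ud}=\sum_{q\dn r}c_q,\quad
x-2=a_r+c_r-1 .
\]
The value of $N_{ud}$ at $r$ later enters $N_{udu}$ once for each of the $b_r$
points northeast of $r$. Hence the sum of $N_{udu}$ over the loop is
$\sum_{q\dn r}b_rc_q$. Substitute these values in line~7 and sum over $r$.
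\end{proof}

The other three inputs to \textsc{quad} are the images of our point set under
symmetries of the square, which permute the four quadrants. Each of these three
maps turns one kind of pair into $r\dn q$, and the other kind into an ascending
pair. By Lemma~\ref{quad}, the contributions of each original point and pair
are as follows.
\[
\begin{array}{l|l|c|c|c|c}
\text{input} & \text{image of }(x,y) & \text{new }(a,b,c,d)
  & \text{point} & \text{pair }q\up r & \text{pair }q\dn r\\ \hline
\pi & (x,y) & (a,b,c,d) & g(a,c) & -a_qa_r & (2b_r-c_r)c_q\\
\mathrm{rev}\,\pi & (n{+}1{-}x,\,y) & (b,a,d,c) & g(b,d)
  & (2a_q-d_q)d_r & -b_qb_r\\
\pi^{-1} & (y,x) & (d,b,c,a) & g(d,c) & -d_qd_r & (2b_q-c_q)c_r\\
\mathrm{rev}(\pi^{-1}) & (n{+}1{-}y,\,x) & (b,d,a,c) & g(b,a)
  & (2d_q-a_q)a_r & -b_qb_r
\end{array}
\]
The last two columns add up to $-2(a_q-d_q)(a_r-d_r)$ and
$-2(b_q-c_q)(b_r-c_r)$. This proves~\eqref{factor}.

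These two products are instances of one expression. If $q\up r$, then
$h_{qr}=a_q+c_q$ and $v_{qr}=c_q+d_q$, so $h_{qr}-v_{qr}=a_q-d_q$, and likewise
$h_{rq}-v_{rq}=d_r-a_r$. If $q\dn r$, these differences are $c_q-b_q$ and
$b_r-c_r$. Hence, summing over unordered pairs,
\[
S\;=\;U+2\sum_{\{q,r\}}(h_{qr}-v_{qr})(h_{rq}-v_{rq}).
\]
Expand the product. The sum of $h_{qr}h_{rq}$ counts each four-point set once,
by its two horizontally middle points, so it equals $\binom n4$. So does the
sum of $v_{qr}v_{rq}$. The cross terms add up to $-Z$. By
Proposition~\ref{identity},
\[
S\;=\;U+4\binom n4-2Z\;=\;4\binom n4-4C .
\]
The algorithm therefore returns
$\frac23-\frac14S/\binom n4=C/\binom n4-\frac13=\tau^\star$. \qed

\section{PROOF OF THEOREM \ref{word}}\label{wordproof}

For $1\le t\le n$, list the points from bottom to top, and write $\mathtt L$,
$\mathtt M$ or $\mathtt R$ for a point with $x<t$, $x=t$ or $x>t$. Call the
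resulting word $w_t$. A four-point set whose second point from the left has
$x=t$ is a choice of one $\mathtt L$, the $\mathtt M$, and two $\mathtt R$'s in
$w_t$. It is concordant exactly when the two $\mathtt R$'s come first or last.
So, if $[w:u]$ denotes the number of occurrences of $u$ as a subsequence of $w$,
\[
C\;=\;\sum_{t=1}^n\Bigl([w_t:\mathtt{LMRR}]+[w_t:\mathtt{MLRR}]
+[w_t:\mathtt{RRLM}]+[w_t:\mathtt{RRML}]\Bigr).
\]

Keep the current word at the leaves of a balanced binary tree. At each node,
store $[w:u]$ for the word $w$ below it and for the constantly many words $u$
of length at most four, where the empty word has count~$1$. A node is computed
from its two children in $O(1)$ time, by
\[
[w'w'':u]\;=\;\sum_{u=u'u''}[w':u']\,[w'':u''].
\]
The tree thus takes $O(n)$ time and memory to build, and changing one letter
takes $O(\log n)$ time. The word $w_{t+1}$ differs from $w_t$ only at positions
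$\pi(t)$ and $\pi(t+1)$. Reading the four counts at the root for each $t$ gives
$C$ in $O(n\log n)$ time. \qed

\end{document}
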